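# The Exact Price of Dimension: Sharp Regret Lower Bound and Optimal Algorithm for Sparse Contextual Linear Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed contextual linear bandit with a sparse parameter as the dimension $d$ grows. The feature coordinates are bounded, symmetric and conditionally i.i.d., with an unknown law and arbitrary dependence across arms. First, we prove the local minimax lower bound $\mathcal C(\theta,T/\log d)\log d+\gamma(\theta)\log T-o(\log dT)$, uniformly in the horizon $T$. Here $\theta$ lists the sizes of the nonzero coefficients, $\mathcal C$ is the value of an explicit program that trades regret for mutual information, and $\gamma$ is a Cramér–Rao constant. Only the second term needs a margin condition. Second, we give an algorithm that attains both constants without knowing $\theta$ or the feature law. It learns the sizes of the coefficients before their locations, and then finds the locations in stages. The optimal exploration bonus is an entropy of the arm's features, and a norm cannot in general replace it.

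## 1 Introduction

A clinic that assigns treatments from genetic markers, or a website that chooses advertisements from browsing records, sees far more features than individuals. Usually a few features matter and nobody knows which. The sparse contextual linear bandit models this situation. In each of $T$ rounds an agent chooses one of $K$ feature vectors in $\mathbb R^d$ and receives a noisy reward that is linear in a few of its coordinates.

Li, Yang and Narisetty (2021) asked how much the dimension must cost and how one should explore to pay no more. Under the usual margin condition they proved a lower bound of order $\log d+\log T$. They came within a factor $\log T$ of it by adding a multiple of $\|x\|_\infty$ to the LASSO estimate of each arm's reward, and they argued that this bonus improves on greedy play when arms have different magnitudes. Ariu, Abe and Proutière (2022) later attained the order $\log d+\log T$ with a greedy method.

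Orders of magnitude cannot say whether a bonus is useful, or which bonus is right. For $T\to\infty$ such questions are settled by the theory of Lai and Robbins (1985) and Graves and Lai (1997), which gives the best coefficient of $\log T$ for each instance. To our knowledge there has been no counterpart for $\log d$, the larger term in high dimension.

This paper provides one. Theoretically, we show that the optimal regret is
$$\mathcal C(\theta,T/\log d)\,\log d+\gamma(\theta)\log T+o(\log dT).$$
The program defining $\mathcal C$ chooses the order in which the relevant coordinates are found and the arms that pay for finding them. Methodologically, one algorithm attains this value for every $\theta$. This is possible because, for bounded features, the distribution of the reward reveals $\theta$ within $o(\log d)$ rounds, long before any coordinate can be located. Solving the program shows that no bonus is needed when the arms have equal marginal laws. In general the right bonus is a weighted sum of mutual informations.

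Technically, the main step is a converse for adaptive designs. We attach to an arbitrary policy a growing set of discovered coordinates. We show that its actions are almost independent of all other relevant coordinates, and that the set grows only when multiple-access capacity inequalities are met.

Section 2 gives the model and the lower bound. Section 3 presents the algorithm and its regret, and compares them with earlier work. Section 4 solves examples. Complete proofs are in the appendix.

## 2 Problem Formulation

In round $t$ the learner observes a type $W_t$ from a finite set $\{1,2,\dots\}$ and feature vectors $X_{1,t},\dots,X_{K,t}\in\mathbb R^d$. It pulls an arm $a_t$ and receives
$$Y_t=m(W_t,a_t)+Z_t,\qquad Z_t=\langle X_{a_t,t},\beta\rangle+\epsilon_t .$$
The errors $\epsilon_t$ are independent $N(0,\sigma^2)$. The baseline $m$, the noise level $\sigma>0$ and the horizon $T$ are known. One type and $m=0$ give the standard model. Policies may be randomized. The regret $R_T$ is the expected sum over rounds of the best mean reward minus the mean reward of the pulled arm. We write $L=\log d$.

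The $j$th *column* of round $t$ is $\xi_{t,j}=(X_{a,t,j})_{a\in[K]}\in\mathbb R^K$. We use signed indices: $\xi_{t,-j}=-\xi_{t,j}$, $\beta_{-j}=-\beta_j$, and $e_{-j}=-e_j$ for the basis vectors. A parameter with $s\ge1$ nonzero entries is then
$$\beta=\sum_{i=1}^s\theta_ie_{J_i}.$$
We call $\theta\in(0,\infty)^s$ the *profile*. The *location* $J$ is a tuple of signed indices with distinct absolute values. We write $R_T(\theta,J)$ for the regret and $\bar R_T(\theta)$ for its average over all locations.

### 2.1 Assumptions

**Assumption 1 (On the features).**

(a) *Exchangeability.* The rounds are i.i.d., and $P(W_t=w)=p_w>0$. Given $W_t=w$, the columns are i.i.d. with law $Q_w$. Neither $p$ nor $Q$ depends on $d$.

(b) *Boundedness and symmetry.* Each $Q_w$ is supported in $[-1,1]^K$ and invariant under $\xi\mapsto-\xi$.

(c) *Anti-concentration.* For some $\phi>0$ and all $w$, $Q_w(\min_a|\xi_a|\ge\phi)\ge\phi$.

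Features may be discrete. Arms may be dependent and may have different laws. The lower-bound construction of Li et al. (2021) has this structure, with three types, a known baseline and columns $(X_j,-X_j)$.

Our constants are defined in a model that does not involve $d$. Draw $W\sim p$, and then $\xi_1,\dots,\xi_s$ i.i.d. from $Q_W$. Put
$$x_a=(\xi_{i,a})_{i\le s},\qquad \mu_a=m(W,a)+\langle x_a,\theta\rangle,\qquad \Delta_a=\max_{a'}\mu_{a'}-\mu_a,\qquad V(\theta)=\mathbb E\max_a\mu_a .$$

**Assumption 2 (On the true reward).**

(a) *Sparsity.* $s\le s_0$ and $\|\theta\|_1<b$, for known constants $s_0$ and $b$.

(b) *Smooth margin.* $V$ is twice continuously differentiable near $\theta$.

Part (b) is a smooth version of the margin condition with exponent one, and we use it only for the coefficient of $\log T$. The derivative of $V$ in direction $v$ is $\mathbb E\max_{a:\Delta_a=0}\langle x_a,v\rangle$. Under (b) this is linear in $v$, so almost surely all optimal arms share one vector $x_*$. The matrix $\Sigma_*=\mathbb E x_*x_*^\top$ is invertible by Lemma 1(c) below. Define
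$$\gamma(\theta)=\tfrac{\sigma^2}{2}\operatorname{tr}\big(\nabla^2V(\theta)\,\Sigma_*^{-1}\big).$$

### 2.2 Regret Lower Bound

For $A\subseteq[s]$, let $q_A(z\mid w,a,\xi_A)$ be the density of $\langle x_a,\theta\rangle+\epsilon$ given $W=w$ and $\xi_A=(\xi_i)_{i\in A}$. With $\operatorname{Ent}$ denoting differential entropy, put
$$h_A(w,a)=\operatorname{Ent}\Big(\sum_{i\notin A}\theta_i\xi_{i,a}+\epsilon\,\Big|\,W=w\Big)-\operatorname{Ent}(\epsilon).$$
For $B\subseteq A$ and a fixed arm $a$,
$$\mathbb E\big[\log(q_A/q_B)\mid W=w,\ \xi_B\big]=h_B(w,a)-h_A(w,a)\ge0. \tag{1}$$
This is the information that one pull gives about the columns in $A\setminus B$, when those in $B$ are known and the rest act as noise.

Let $\Pi_A$ be the set of randomized rules $\pi(a\mid w,\xi_A)$. For an arm $a$ drawn from $\pi$, write $r(\pi)=\mathbb E\Delta_a$ and $H_B(\pi)=\mathbb Eh_B(W,a)$.

**Definition 1 (Schedule).** A schedule of length $\tau$ consists of a chain $\emptyset=A_0\subsetneq\dots\subsetneq A_M\subseteq[s]$, durations $t_0,\dots,t_M\ge0$ summing to $\tau$, and rules $\pi_l\in\Pi_{A_l}$. It is *feasible* if
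$$\sum_{k<l}t_k\{H_B(\pi_k)-H_{A_l}(\pi_k)\}\ \ge\ |A_l\setminus B|\qquad\text{for all }l\ge1\text{ and }A_{l-1}\subseteq B\subsetneq A_l. \tag{2}$$
Its cost is $\sum_lt_l\,r(\pi_l)$. We let $\mathcal C(\theta,\tau)$ be the infimum of the cost over feasible schedules of length $\tau$.

Time is measured in units of $\log d$, and during stage $l$ the locations in $A_l$ are known. The function $\mathcal C(\theta,\cdot)$ is constant beyond
$$\tau_0=s\big/\min\{h_A(w,a):A\ne[s],\ w,\ a\}<\infty ,$$
and we write $\mathcal C(\theta)$ for its final value.

**Theorem 1.** *Let Assumptions 1 and 2(a) hold. As $d\to\infty$, the following bounds hold uniformly over $T$ and over all policies, including those that know $p$ and $Q$.*

*(a) Even if the policy knows $\theta$,*
$$\bar R_T(\theta)\ge \mathcal C(\theta,T/L)\,L-O(L^{2/3}).$$

*(b) Under Assumption 2(b), for every sufficiently small $\rho>0$,*
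$$\sup_{\|\vartheta-\theta\|_2\le\rho}\bar R_T(\vartheta)\ge \mathcal C(\theta,T/L)\,L+\gamma(\theta)\log T-o(\log dT).$$

Part (a) holds for each profile, with no consistency requirement on the policy. The neighborhood in (b) is needed because the $\log T$ term is the cost of estimating $\theta$.

## 3 Staged Decoding Algorithm for High-Dimensional Linear Bandit

### 3.1 The Optimal Exploration Bonus

The program tells us how to explore.

**Proposition 1.** *For $\tau>0$ there are an optimal schedule and multipliers $\lambda_{k,B}\ge0$ with the following property. In each stage $l$ of positive duration, $\pi_l$ almost surely pulls an arm maximizing*
$$m(W,a)+\sum_{i\in A_l}\theta_i\xi_{i,a}+\sum_{k>l}\ \sum_{A_{k-1}\subseteq B\subsetneq A_k}\lambda_{k,B}\{h_B(W,a)-h_{A_k}(W,a)\}. \tag{3}$$

Like the index of Li et al. (2021), (3) is an estimated reward plus a bonus that ignores the direction of the feature vector. The bonus depends on an arm only through the law of one of its entries. It is an entropy of that law, and Example 1 shows that it can rank arms in the opposite order to every $\ell_p$ norm.

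### 3.2 Staged Decoding Algorithm

Let $\bar\xi$ be the column $\xi$ with its entries rounded toward zero to multiples of $1/L$. Let $\Theta$ be the set of nonincreasing, nonnegative vectors in $\mathbb R^{s_0}$ with $\ell_1$ norm at most $b$. We identify a sorted profile with its padding by zeros.

The routine Greedy$(S')$ pulls an arm maximizing $m(W_t,a)+\langle X_{a,t},\hat\beta\rangle$, with ties going to the lowest index. Here $\hat\beta$ is the ridge regression, with unit penalty, of $Z$ on the coordinates in $S'$. It is computed from the routine's own previous rounds.

**Algorithm 1 (Staged decoding).** The algorithm stops after $T$ rounds. If an instruction in Steps 1–3 cannot be carried out, it goes to Step 4 with $\hat S=\emptyset$.

1. **Learn the profile.** Pull arm 1 for $\lceil\sqrt L\rceil$ rounds.
   - Let $\hat p$ be the type frequencies. Let $\hat Q_w$ be the symmetrized empirical law of the $d$ rounded columns in the first round of type $w$.
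   - For $\vartheta\in\Theta$, let $\hat F_\vartheta$ be the distribution function of $\sum_i\vartheta_i\xi_{i,1}+\epsilon$, with $\xi_i$ i.i.d. from $\hat Q_1$. Accept $\vartheta$ if $\hat F_\vartheta$ is uniformly within $L^{-1/8}$ of the empirical distribution function of $Z_t$ over the rounds of type 1.
   - Let $\hat s$ be the least sparsity of an accepted vector, and let $\hat\Theta$ be the set of accepted vectors of that sparsity. Choose $\hat\theta\in\hat\Theta$.
   - Set $\delta_0=(\operatorname{diam}_\infty\hat\Theta+L^{-1/8})^{1/2}$ and $\delta_{l+1}=\delta_l^{1/11}$.

2. **Plan.** In the fitted model $(\hat p,\hat Q,\hat\theta)$, compute an optimal schedule of length $\min(T/L,L^{1/4})$ that spends time at most $\hat\tau_0$ outside the state $[\hat s]$. Hats mark quantities of the fitted model.

3. **Decode in stages.** Start with the empty location $\hat J$. For each stage $l$ with $A_l\neq[\hat s]$, draw arms from $\pi_l(\cdot\mid W_t,\bar\xi_{t,\hat J})$ for $\lceil t_lL\rceil$ *scheduled* rounds. Then, if $l<M$, put $A=A_{l+1}$ and do the following.
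   - Let $\hat\ell_B(j)=\sum_t\log\hat q_B(Z_t\mid W_t,a_t,\bar\xi_{t,j_B})$, summed over all scheduled rounds so far. List the extensions $j$ of $\hat J$ to $A$ that satisfy
   $$\hat\ell_A(j)-\hat\ell_B(j)\ge(|A\setminus B|-\delta_l)L\qquad\text{for all }A_l\subseteq B\subsetneq A. \tag{4}$$
   - Pull arm 1 for $\lceil\sqrt{\delta_l}\,L\rceil$ rounds. On these rounds compute $\tilde\beta_k=\sum_t\xi_{t,k,1}Z_t/\sum_t\xi_{t,k,1}^2$ for each index $k$ in the list.
   - Replace $\hat J$ by a listed $j$ minimizing $\max_{i\in A}|\tilde\beta_{j_i}-\hat\theta_i|$.

4. **Exploit and verify.** Let $\hat S$ be the set of coordinates in $\hat J$, and run Greedy$(\hat S)$. After $N=\lceil L^{1/4}\log dT\rceil$ rounds, compute $c_k=N^{-1}\sum_tX_{a_t,t,k}Z_t$ on those rounds.
   - If $|c_k|\le L^{-1/16}$ for all $k\notin\hat S$ and $|\hat\beta_k|>L^{-1/16}$ for all $k\in\hat S$, continue to the end.
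   - Otherwise pull arm 1 for $N$ rounds and recompute $c_k$ on them. Run Greedy$(\{k:|c_k|>L^{-1/16}\})$ afresh to the end.

Step 2 is one finite linear program for each chain. Each stage of Step 3 examines at most $(2d)^{s_0}$ tuples.

### 3.3 Regret Analysis of Proposed Algorithm

Let $G_\theta(T)$ be the regret of Greedy over $T$ rounds when it is given the true support. It does not depend on $d$.

**Theorem 2.** *Let Assumptions 1 and 2(a) hold, and fix $\underline\theta>0$. As $d\to\infty$, Algorithm 1 satisfies*
$$R_T(\theta,J)\le\mathcal C(\theta,T/L)\,L+G_\theta(T)+o(\log dT),$$
*uniformly over $T$, $J$ and profiles with $\min_i\theta_i\ge\underline\theta$. Moreover:*

*(a) If $P(0<\Delta_a\le u\text{ for some }a)=O(u^\alpha)$, then $G_\theta(T)=O\big(\sum_{t\le T}t^{-(1+\alpha)/2}\big)$. This always holds with $\alpha=0$.*

*(b) Under Assumption 2(b), $G_\vartheta(T)/\log T\to\gamma(\theta)$ as $T\to\infty$ and $\vartheta\to\theta$.*

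Theorems 1 and 2, together with the continuity of $\mathcal C$ in Lemma 2(c), give our main conclusion.

**Corollary 1.** *Let Assumptions 1 and 2(a) hold.*

*(a) Suppose $T=o(\log^2d)$. With no margin condition, the least possible value of $\max_JR_T(\theta,J)$ is $\{\mathcal C(\theta,T/L)+o(1)\}\log d$.*

*(b) Suppose Assumption 2(b) holds. Let $R^*_\rho$ be the minimax regret over all locations and all profiles within distance $\rho$ of $\theta$. Then*
$$\lim_{\rho\to0}\ \limsup_{d\to\infty}\ \sup_{T\ge1}\ \frac{\big|R^*_\rho-\mathcal C(\theta,T/L)\log d-\gamma(\theta)\log T\big|}{\log dT}=0 .$$

*In both cases Algorithm 1 attains the optimum for all $\theta$ simultaneously.*

### 3.4 Comparisons with Existing Literature

#### 3.4.1 Problem Formulation

We use the shared parameter of Li et al. (2021) under different conditions. Their guarantees are non-asymptotic and allow correlated coordinates. They also cover coefficients that shrink like $\sqrt{\log d/T}$, which drive their minimax lower bound. We keep $K$ and $s_0$ fixed, keep the coefficients away from zero, and take the coordinates conditionally independent and the noise Gaussian. Our running time is polynomial in $d$ only for fixed $s_0$. In return we obtain the exact leading terms for each profile, and the coefficient of $\log d$ needs no margin condition.

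#### 3.4.2 Regret Bound Analysis

For fixed sparsity and margin exponent one, Bastani and Bayati (2020) obtain regret of order $\log^2dT$ with arm-specific parameters. Li et al. (2021), Chakraborty, Roy and Tewari (2023), and Lee, Hwang and Oh (2025) obtain $\log(dT)\log T$. Ariu et al. (2022) obtain $\log dT$. None of these bounds has a matching constant.

Exact constants for linear bandits are known for fixed $d$ and finitely many contexts (Lattimore and Szepesvári, 2017; Hao, Lattimore and Szepesvári, 2020; Tirinzoni et al., 2020). In that limit a cost of order $\log d$ disappears into the remainder. Singhvi, Zou and Bhattacharjee (2026) study exact Bayes regret in high-dimensional Gaussian bandits. Trading regret for mutual information is the idea of information-directed sampling (Russo and Van Roy, 2018; Hao, Lattimore and Deng, 2021).

For non-adaptive regression, Jin, Kim and Rao (2011) treat support recovery as a multiple-access problem, and their threshold is the one-stage case of (2). Tests of the form (4) appear in Scarlett and Cevher (2017). Abrupt transitions in sparse estimation are proved by Reeves, Xu and Zadik (2019) and by Luneau, Barbier and Macris (2020). The new parts here are the converse for adaptive policies, the optimization over stages and arms, and its attainment with an unknown profile.

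The identifiability of the profile goes back to Marcinkiewicz (1939). For the $\log T$ term we follow the van Trees approach of Goldenshluger and Zeevi (2013) and the greedy analysis of Bastani, Bayati and Khosravi (2021), keeping track of the constant.

### 3.5 Proof Sketch for the Main Results

#### 3.5.1 Proof Sketch for Theorem 1

Draw the location at random. Call a coordinate discovered once its true index has had posterior probability above $L^{-6}$, given the coordinates already discovered.

The posterior of the other coordinates is spread over many independent columns, and a choice among $K$ arms cannot favor them all. So in each round the policy acts like a rule in $\Pi_A$, where $A$ is the discovered set. For the same reason the undiscovered columns can be replaced by noise. The discovered indices lie in a list of size $L^{O(1)}$, so a change of measure gives (2) whenever $A$ grows. Every policy therefore traces out an almost feasible schedule.

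#### 3.5.2 Proof Sketch for Theorem 2

The cumulants of the reward determine $\theta$, so Step 1 gives a nearly optimal schedule. By (2), the true location passes the test (4), while only $d^{o(1)}$ false locations do. A further $o(L)$ pulls remove the false ones. Step 4 catches the rare failures using rounds that are played greedily anyway.

## 4 Examples

When the arms are equally informative, the program has a closed form.

**Proposition 2.** *Suppose that, for each $w$, the $K$ marginals of $Q_w$ are equal. Then $H_A=H_A(\pi)$ does not depend on $\pi$. Let $A(t)$ be the largest minimizer of $|A|+tH_A$, and put $v(A)=\mathbb E\max_a\{m(W,a)+\sum_{i\in A}\theta_i\xi_{i,a}\}$. Then*
$$\mathcal C(\theta,\tau)=\int_0^\tau\{v([s])-v(A(t))\}\,dt,$$
*and this value is attained by greedy rules with no bonus.*

If all $\theta_i$ are equal, symmetry forces $A(t)\in\{\emptyset,[s]\}$. The whole support is then found at once, and $\mathcal C(\theta,\tau)=\{v([s])-v(\emptyset)\}\min(\tau,s/H_\emptyset)$.

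**Example 1 (Norms can point to the wrong arm).** For $s=1$,
$$\mathcal C(\theta)=\min_{\pi\in\Pi_\emptyset}r(\pi)/H_\emptyset(\pi),$$
the reciprocal of a capacity per unit cost (Verdú, 1990). Take one type, $m=0$ and $\theta=1$. Let arm 1 have random signs as entries, and let arm 2 have independent entries uniform on $[-\frac12,\frac12]$. Every rule in $\Pi_\emptyset$ has $r=\frac12$.

Arm 1 is larger in every $\ell_p$ norm, but it yields at most $\log2$ nats per pull. Exploring with it costs at least $1/(2\log 2)$. Arm 2 yields at least $-\log(\sigma\sqrt{2\pi e})$ nats, so $\mathcal C(\theta)\to0$ as $\sigma\to0$. A schedule that follows the norm loses an unbounded factor.

**Example 2 (Both constants).** Take one type, $m=0$, and arms $X$ and $-X$ with entries uniform on $[-1,1]$. Let $\theta=(u,u)$. For $\vartheta_1\ge\vartheta_2$ we have $V(\vartheta)=\vartheta_1/2+\vartheta_2^2/(6\vartheta_1)$, and $\Sigma_*=I/3$. When $T/\log d\to\infty$, the optimal regret is asymptotic to
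$$\frac{4u}{3H_\emptyset}\log d+\frac{\sigma^2}{u}\log T .$$
As $u/\sigma\to0$ we have $H_\emptyset\sim u^2/(3\sigma^2)$, so the first coefficient is asymptotic to $4\sigma^2/u$.

## Appendix A: Proof of Theorem 1

Throughout, $C$, $c$ and implied constants depend only on $K,s_0,b,\sigma,m,p,Q$ and a lower bound on $\min_i\theta_i$. The dimension is taken to be large.

### A.1 Properties of the Program

A *model* is a triple $(p,Q,\theta)$ with symmetric laws $Q_w$ on $[-1,1]^K$ and $\|\theta\|_1\le b$. Two models with the same $s$ are *$\delta$-close* if their vectors $p$ and $\theta$ differ by at most $\delta$ in each entry, and each pair $Q_w,Q_w'$ has a coupling with $\mathbb E\|\xi-\xi'\|_\infty\le\delta$.

**Lemma 1.** *(a) In every model, $|\log(q_A/q_B)|\le C(1+|z|)$. For $\delta$-close models,*
$$|\log q_A(z\mid w,a,\xi_A)-\log q'_A(z'\mid w,a,\xi'_A)|\le e^{C(1+|z|+|z'|)}\big(\delta+|z-z'|+\|\xi_A-\xi_A'\|_\infty\big),$$
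*and $|h_A-h_A'|\le C\delta$.*

*(b) Under Assumption 1, $h_A\ge c$ for all $A\neq[s]$.*

*(c) Under Assumption 1, $\mathbb E\min_a\langle x_a,v\rangle^2\ge c\|v\|_2^2$ for all $v$.*

*Proof.* (a) Write $U=\langle x_a,\theta\rangle$, so that $|U|\le b$. The ratio of $q_A$ to the $N(0,\sigma^2)$ density is the conditional mean of $\exp\{(zU-U^2/2)/\sigma^2\}$. This function lies between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$, and its derivatives in $U$ and $z$ are at most $e^{C(1+|z|)}$ in size. Coupling the columns gives both pointwise bounds. Taking expectations under the same coupling, with common noise, gives the bound on $h_A$.

(b) Now let $U=\sum_{i\notin A}\theta_i\xi_{i,a}$. Then $h_A$ is the mean Kullback–Leibler divergence of $N(U,\sigma^2)$ from the law of $U+\epsilon$. That law is centered and sub-Gaussian with variance proxy $\sigma^2+b^2$. The Donsker–Varadhan formula with linear test functions gives $h_A\ge\mathbb EU^2/\{2(\sigma^2+b^2)\}$. Finally, $\mathbb EU^2\ge\phi^3\min_i\theta_i^2$.

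(c) For each $w$ there is a sign pattern $\varsigma$ with $Q_w(\varsigma_a\xi_a\ge\phi\text{ for all }a)\ge\phi2^{-K}$. By symmetry and independence, with probability at least $(\phi2^{-K})^s$ we have $\varsigma_av_i\xi_{i,a}\ge\phi|v_i|$ for all $i$ and $a$. On this event $\min_a|\langle x_a,v\rangle|\ge\phi\|v\|_1$. ∎

Call a schedule *short* if it spends time at most $\tau_0$ outside the state $[s]$ and pulls optimal arms in that state.

**Lemma 2.** *(a) $\mathcal C(\theta,\tau)$ is nondecreasing in $\tau$. If a schedule of length $\tau$ satisfies (2) with the right side multiplied by $\kappa\in(0,1]$, its cost is at least $\kappa\,\mathcal C(\theta,\tau)$.*

*(b) The infimum may be restricted to short schedules, and $\mathcal C(\theta,\cdot)$ is constant on $[\tau_0,\infty)$.*

*(c) If a model is $\delta$-close to the true one and $\delta\le c$, the two values of $\mathcal C$ differ by at most $C\delta$, for all $\tau$.*

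*Proof.* (a) Cutting a feasible schedule at an earlier time keeps it feasible and does not raise its cost. For the second claim, multiply the durations by $1/\kappa$ and cut at $\tau$.

(b) By time $\tau_0$, the accumulated value of $H_B$ is at least $s$ for each $B\neq[s]$. Since $H_{[s]}=0$, the schedule may then move to $[s]$, where optimal arms cost nothing.

(c) By Lemma 1, $\tau_0\le C$ in both models. Couple them. Given $\pi\in\Pi_A$ in one model, define a rule in the other by $\pi'=\mathbb E[\pi(\cdot\mid W,\xi_A)\mid W',\xi_A']$. The columns are centered, so
$$r(\pi)=V(\theta)-\mathbb E\Big\{m(W,a)+\sum_{i\in A}\theta_i\xi_{i,a}\Big\}.$$
Hence $r$ and every $H_B$ change by at most $C\delta$. Convert a short feasible schedule in this way, keeping optimal arms in the state $[s]$. The result satisfies (2) with $\kappa=1-C\delta$, and its cost changes by at most $C\delta$. Apply (a), and then exchange the two models. ∎

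### A.2 Proof of Theorem 1(a)

By Lemma 2(b) it suffices to count the first $\lceil\tau_0L\rceil$ rounds, so assume $T\le\lceil\tau_0L\rceil$.

Generate a uniform location as follows. Take a random signed permutation of the coordinates and cut from it blocks $I_1,\dots,I_s$ of size $n=\lfloor d/s\rfloor$. Then draw each $J_i$ uniformly and independently from $I_i$. We condition on the blocks and on the policy's internal randomness. Let $\mathcal F_t$ be generated by the types, features and rewards of the first $t$ rounds. Put $\eta=L^{-6}$.

**The discovered set.** For a partial location $j_A$ and $i\notin A$, define
$$\Lambda_t(i,j_A)=\{k\in I_i:\ \mathbb P(J_i=k\mid\mathcal F_u,J_A=j_A)>\eta\text{ for some }u\le t\}.$$
These lists are $\mathcal F_t$-measurable and increase with $t$. They are empty at $t=0$ and have at most $T/\eta$ elements. Let
$$E_{A,t}=\{J_i\notin\Lambda_t(i,J_A)\text{ for all }i\notin A\}.$$
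Set $D_0=\emptyset$. To obtain $D_t$, start from $A=D_{t-1}$ and repeatedly add the least $i\notin A$ with $J_i\in\Lambda_t(i,J_A)$, until there is none. Two facts follow.

- $\{D_t=A\}\subseteq E_{A,t}$.
- $J_{D_t}$ belongs to the family $\mathcal L_t$ of partial locations that can be built from the empty one by successive choices from the lists $\Lambda_t$. This family is $\mathcal F_t$-measurable, and $|\mathcal L_t|\le(1+sT/\eta)^s\le L^C$.

For a bounded function $g(w,\xi_1,\dots,\xi_s)$, let $g^A(w,\xi_A)$ be its conditional mean given $(W,\xi_A)$.

**Lemma 3 (Averaging).** *Condition on $(\mathcal F_{t-1},J_A)$, and put $\omega(j)=\mathbb P(J_{A^c}=j,\ E_{A,t-1}\mid\mathcal F_{t-1},J_A)$. For any signs $\varsigma(j)$ determined by the conditioning,*
$$\mathbb E\Big|\sum_j\varsigma(j)\,\omega(j)\big\{g(W_t,\xi_{t,J_A},\xi_{t,j})-g^A(W_t,\xi_{t,J_A})\big\}\Big|\le\|g\|_\infty\sqrt{s\eta}.$$

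*Proof.* Given also $(W_t,\xi_{t,J_A})$, the terms in braces are centered with variance at most $\|g\|_\infty^2$. Two of them are independent unless their tuples share an index.

For $i\notin A$ and $k\in I_i$, the weight $\sum_{j:j_i=k}\omega(j)$ is zero if $k\in\Lambda_{t-1}(i,J_A)$, and at most $\eta$ otherwise. So pairs sharing an index have total weight at most $s\eta$. The second moment of the sum is therefore at most $s\eta\|g\|_\infty^2$. ∎

Let $\mathbb Q_A$ be the law of the experiment with the same location, features and policy, but with $Z_t$ drawn from $q_A(\cdot\mid W_t,a_t,\xi_{t,J_A})$.

**Lemma 4 (Undiscovered columns act as noise).** *For every function $f$ of $(\mathcal F_t,J_A)$ with values in $[0,1]$,*
$$\mathbb E[f\,1_{E_{A,t}}]\le\mathbb E_{\mathbb Q_A}f+Ct\sqrt\eta .$$

*Proof.* We use induction on $t$, the case $t=0$ being clear. Since $E_{A,t}\subseteq E_{A,t-1}$, we may replace the indicator by that of $E_{A,t-1}$. Given $(\mathcal F_{t-1},J_A)$, the expectation is then
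$$\mathbb E\int f\sum_j\omega(j)\,q_{[s]}(z\mid W_t,a_t,\xi_{t,J_A},\xi_{t,j})\,dz,$$
where the outer expectation is over the type and features of round $t$.

Replace $q_{[s]}$ by $q_A$, and bound the resulting error by a sum over the $K$ possible arms. By Lemma 3, applied for each $z$, the error is at most $K\sqrt{s\eta}\int\sup q_{[s]}(z\mid\cdot)\,dz\le C\sqrt\eta$.

What remains has expectation $\mathbb E[f'1_{E_{A,t-1}}]$, where $f'=\mathbb E_{\mathbb Q_A}[f\mid\mathcal F_{t-1},J_A]$. Apply the induction hypothesis to $f'$. ∎

**Step 1: the policy acts like a rule.** Let $\pi_t^A\in\Pi_A$ be the conditional law of $a_t$ given $(W_t,\xi_{t,J_A})$, with $\mathcal F_{t-1}$ and $J_A$ held fixed. It does not depend on $J_{A^c}$. For bounded functions $g_1,\dots,g_K$ put
$$e_t^A=\mathbb E\big[g_{a_t}(W_t,\xi_{t,J})-g^A_{a_t}(W_t,\xi_{t,J_A})\ \big|\ \mathcal F_{t-1},J\big].$$
Apply Lemma 3 with $\varsigma(j)$ the sign of $e_t^A$ at $J_{A^c}=j$. The arm $a_t$ is a function of the observations and not of $j$, so summing over its $K$ values gives
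$$\mathbb E\big[|e^A_t|\,1_{E_{A,t-1}}\big]\le K\max_a\|g_a\|_\infty\sqrt{s\eta}. \tag{5}$$
Put $\pi_t=\pi_t^{D_{t-1}}$. Take $g_a=\Delta_a$ in (5), and sum over $A$ and $t$. The expected regret is
$$\mathbb E\sum_{t\le T}r(\pi_t)+O(L^{-2}). \tag{6}$$

Next let $\ell_t(A)=\sum_{u\le t}\log q_A(Z_u\mid W_u,a_u,\xi_{u,J_A})$, and fix $B\subsetneq A$. Take for $g_a$ the mean of $\log(q_A/q_B)$ over the noise, which is bounded by Lemma 1(a). By (1), $g_a^D=h_B-h_A$ whenever $D\subseteq B$.

So on $\{D_{u-1}\subseteq B\}$, the $u$th increment of $\ell(A)-\ell(B)$ has conditional mean $H_B(\pi_u)-H_A(\pi_u)+e_u^{D_{u-1}}$, given $(\mathcal F_{u-1},J)$. The increments have bounded conditional variance. We use Doob's maximal inequality for the centered increments, and (5) with Markov's inequality for the errors. With probability $1-O(L^{-1/3})$,
$$\ell_t(A)-\ell_t(B)\le\sum_{u\le t}\{H_B(\pi_u)-H_A(\pi_u)\}+2L^{2/3}\quad\text{whenever }D_{t-1}\subseteq B\subsetneq A. \tag{7}$$

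**Step 2: discovery needs information.** For $B\subsetneq A$ consider the event
$$F=\{J_A\in\mathcal L_t,\ \ \ell_t(A)-\ell_t(B)\le|A\setminus B|L-L^{2/3}\}.$$
Up to time $t$, the density of $\mathbb Q_A$ with respect to $\mathbb Q_B$ is $e^{\ell_t(A)-\ell_t(B)}$. Under $\mathbb Q_B$, the tuple $J_{A\setminus B}$ is uniform and independent of $(\mathcal F_t,J_B)$. Hence
$$\mathbb Q_A(F)\le d^{|A\setminus B|}e^{-L^{2/3}}\cdot L^Cn^{-|A\setminus B|}\le(2s)^sL^Ce^{-L^{2/3}}.$$
By Lemma 4, $\mathbb P(F,\ D_t=A)=O(L^{-2})$. Take a union bound over $t$, $A$ and $B$. With probability $1-O(1/L)$,
$$\ell_t(D_t)-\ell_t(B)>|D_t\setminus B|L-L^{2/3}\qquad\text{for all }t\text{ and all }B\subsetneq D_t. \tag{8}$$

**Step 3: a schedule.** Group the rounds $u$ according to the value of $D_{u-1}$. Give each group the duration (number of rounds)$/L$ and the average of its rules $\pi_u$. Since $r$ and $H_B$ are linear, this is a schedule of length $T/L$ and cost $L^{-1}\sum_ur(\pi_u)$.

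Apply (7) and (8) at the times when $D_t$ grows. They give (2) with $\kappa=1-3L^{-1/3}$. By Lemma 2(a), with probability $1-O(L^{-1/3})$ we have $\sum_ur(\pi_u)\ge\kappa L\,\mathcal C(\theta,T/L)$. Since $\mathcal C$ is bounded, (6) completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Fix $\varepsilon>0$ and put $\Gamma=\nabla^2V(\theta)+\varepsilon I$. Choose $r_0>0$ with $\nabla^2V\preceq\Gamma$ on the ball of radius $2r_0$ about $\theta$. Draw $\vartheta$ from a smooth density with finite Fisher information $\mathcal I_0$, supported within a small distance $\rho'\le\min(\rho,r_0)$ of $\theta$. Draw $J$ uniformly. We may assume that the Bayes regret is $O(\log dT)$, since otherwise there is nothing to prove.

By part (a) and Lemma 2(c), the first $\min(T,CL)$ rounds contribute at least
$$\{\mathcal C(\theta,T/L)-C\rho'\}L-O(L^{2/3}). \tag{9}$$
We now bound the rounds $t\ge\log^2dT$, which come later. We count $J$ and the policy's randomness as part of the data. Below, $x_{a_t}$ is the vector of relevant features of the pulled arm.

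**Reduction to estimation.** Let $\bar x_t$ and $\bar m_t$ be the means of $x_{a_t}$ and $m(W_t,a_t)$ over the type and features of round $t$. They are functions of the past data. The conditional regret is $r_t=V(\vartheta)-\bar m_t-\langle\bar x_t,\vartheta\rangle$. Also $\bar m_t+\langle\bar x_t,\vartheta+v\rangle\le V(\vartheta+v)$ for all $v$. Therefore
$$r_t\ge\sup_{\|v\|_2\le r_0}\Big\{\langle\bar x_t-\nabla V(\vartheta),v\rangle-\tfrac12v^\top\Gamma v\Big\}\ge\tfrac12\min\big\{\|\bar x_t-\nabla V(\vartheta)\|^2_{\Gamma^{-1}},\ \varepsilon r_0^2\big\}.$$
For the last step, take $v$ proportional to $\Gamma^{-1}(\bar x_t-\nabla V(\vartheta))$.

Project $\bar x_t$, in the $\Gamma^{-1}$ norm, on the closed convex hull of the possible values of $\nabla V(\vartheta)$, and call the result $\psi_t$. For small $\rho'$ this hull has squared diameter at most $\varepsilon r_0^2$. Hence $r_t\ge\frac12\|\psi_t-\nabla V(\vartheta)\|_{\Gamma^{-1}}^2$.

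**The van Trees inequality** (Gill and Levit, 1995). Let $S_t$ be the score in $\vartheta$ of the joint density of $\vartheta$ and the past data. Its covariance is
$$\mathcal I_t=\mathcal I_0+\sigma^{-2}\,\mathbb E\sum_{u<t}x_{a_u}x_{a_u}^\top .$$
Integration by parts gives $\mathbb E[(\psi_t-\nabla V(\vartheta))S_t^\top]=\bar\Gamma$, where $\bar\Gamma=\mathbb E\nabla^2V(\vartheta)$. By the matrix Cauchy–Schwarz inequality, the second-moment matrix of $\psi_t-\nabla V(\vartheta)$ is at least $\bar\Gamma\mathcal I_t^{-1}\bar\Gamma$.

**The information.** Choose $\kappa>0$ such that, under $\theta$, the probability that some arm has $x_a\ne x_*$ and $\Delta_a\le2\kappa$ is at most $\varepsilon/(2s)$. For small $\rho'$, the gaps under $\vartheta$ and $\theta$ differ by at most $\kappa$. So the expected number of rounds $u<t$ with $x_{a_u}\neq x_*$ is at most $\varepsilon t/(2s)+O(\log dT)/\kappa$.

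It follows that $\mathcal I_t\preceq t(\Sigma_*+\varepsilon I)/\sigma^2$ for $t\ge\log^2dT$ and large $d$. These rounds thus contribute at least
$$\tfrac{\sigma^2}2\operatorname{tr}\big\{\Gamma^{-1}\bar\Gamma(\Sigma_*+\varepsilon I)^{-1}\bar\Gamma\big\}\,(\log T-2\log\log dT-1).$$
Add (9), and let $d\to\infty$, then $\rho'\to0$, then $\varepsilon\to0$. The coefficient of $\log T$ tends to $\gamma(\theta)$. ∎

## Appendix B: Proof of Theorem 2

We take $\theta$ sorted and write $S$ for the true support. When bounding probabilities we let the algorithm run past $T$.

### B.1 Learning the Profile

**Lemma 5.** *With probability $1-O(1/L)$, the following all hold:*

- *$\hat s=s$, and $\delta_0$ is at most a deterministic sequence tending to zero;*
- *$\|\hat\theta-\theta\|_\infty\le\delta_0^2$ and $\|\hat p-p\|_\infty\le\delta_0^2$;*
- *each $\hat Q_w$ is within $1/L$ in total variation of the law of a rounded column of type $w$.*

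*Proof.* The bound on $\hat p$ is Hoeffding's inequality. A rounded column takes at most $(2L+1)^K$ values, so the mean total variation error of $\hat Q_w$ is at most $\{(2L+1)^K/d\}^{1/2}$. Markov's inequality gives the last claim.

Let $F_\vartheta$ be defined like $\hat F_\vartheta$, with $Q_1$ in place of $\hat Q_1$. Then $\|\hat F_\vartheta-F_\vartheta\|_\infty\le C/L$ for all $\vartheta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is within $L^{-1/8}/2$ of $F_\theta$, except with probability $Ce^{-cL^{1/4}}$. In that case $\theta$ is accepted, and every accepted $\vartheta$ has $\|F_\vartheta-F_\theta\|_\infty\le2L^{-1/8}$.

We claim that $\vartheta\mapsto F_\vartheta$ is injective on $\Theta$. Under $Q_1$, the entry $\xi_{1,1}$ has infinitely many nonzero cumulants $\kappa_k$. Otherwise, by analyticity, $\log\mathbb Ee^{\lambda\xi_{1,1}}$ would be a polynomial of degree at least two, although it lies between $0$ and $|\lambda|$. For $k\ge3$, the $k$th cumulant of $F_\vartheta$ is $\kappa_k\sum_i\vartheta_i^k$. So $F_\vartheta$ determines $\sum_i\vartheta_i^k$ for infinitely many $k$. Letting $k\to\infty$ determines $\vartheta_1$, then $\vartheta_2$, and so on.

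The map is continuous and $\Theta$ is compact, so its inverse is uniformly continuous. All accepted vectors are therefore within $o(1)$ of $\theta$, and have at least $s$ nonzero entries. Hence $\hat s=s$, $\theta\in\hat\Theta$, and the diameter of $\hat\Theta$ is $o(1)$. ∎

### B.2 Decoding

Condition on an outcome of Step 1 as in Lemma 5. The fitted model is then $C\delta_0^2$-close to the true one, so there are at most $CL$ scheduled rounds. Also $L^{-1/16}\le\delta_0\le\delta_l=o(1)$.

An *enumeration* is a location $j$ with $\beta_{j_i}>0$ for all $i\in[s]$. There are $s!$ of them. The *error* of $j$ is $\max_i|\beta_{j_i}-\hat\theta_i|$. Stage $l$ is *sound* if its location $\hat J$ extends to an enumeration with error at most $\delta_l^2$. Stage 0 is sound.

Fix an enumeration $j$ with error at most $\delta_l^2$. Consider a scheduled round of a stage $k\le l$ in which $\hat J$ is a restriction of $j$. Given the past, the law of $(W_t,\bar\xi_{t,j},a_t)$ is within $C\delta_l^2$ in total variation of its law in the fitted model. Moreover, $Z_t$ is within $C\delta_l^2$ of $\sum_i\hat\theta_i\bar\xi_{t,j_i,a_t}+\epsilon_t$. Hence the round has conditional expected regret
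$$\hat r(\pi_k)+O(\delta_l^2). \tag{10}$$
Now let $A_k\subseteq B\subseteq A$. By (1) and Lemma 1(a), the increment of $\hat\ell_A(j)-\hat\ell_B(j)$ in this round has bounded conditional variance and conditional mean
$$\hat H_B(\pi_k)-\hat H_A(\pi_k)+O(\delta_l^2). \tag{11}$$

**Lemma 6.** *With probability $1-O(L^{-1/2})$, no list is empty and all stages are sound.*

*Proof.* We bound the probability that stages $0,\dots,l$ are sound and the next decoding fails. Write $A=A_{l+1}$ and $\delta=\delta_l$.

(i) *The truth is listed.* Fix an enumeration $j$ with error at most $\delta^2$, and a set $B$ as in (4). Sum the centered increments in (11) over the scheduled rounds in which $\hat J$ is a restriction of $j$. This is a martingale. By Chebyshev's inequality it exceeds $\delta L/2$ in size with probability at most $C/(\delta^2L)\le CL^{-7/8}$.

If $j$ extends the location of stage $l$, then all scheduled rounds so far are included. By (2), the conditional means then sum to at least $|A\setminus B|L-C\delta^2L$. After a union bound over $j$ and $B$, an enumeration that makes stage $l$ sound satisfies (4).

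(ii) *The list is short.* For a partial location $j$ on $A$, let $B=\{i\in A:\beta_{j_i}\ne0\}$. A listed $j$ has $B\supseteq A_l$. At most $(2s)^s(2d)^{|A\setminus B|}$ tuples have a given $B$.

Suppose $B\neq A$. During sound stages, $a_t$ and $Z_t$ depend on the current features only through $W_t$ and the columns in $S$. Given these variables, the columns $j_{A\setminus B}$ are still i.i.d. from $Q_{W_t}$. If their rounded versions had law $\hat Q_{W_t}$, the ratio $\hat q_A/\hat q_B$ would have conditional mean one. By Lemmas 5 and 1(a), its mean given the past is at most $1+C/L$.

So $\exp\{\hat\ell_A(j)-\hat\ell_B(j)\}$, stopped at the first unsound stage, has mean at most $C$. By Markov's inequality, $j$ is listed with probability at most $Cd^{\delta-|A\setminus B|}$. The list has expected size at most $Cd^\delta$, and it exceeds $d^{2\delta}$ with probability at most $Cd^{-\delta}$.

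(iii) *The selection is accurate.* The new pulls of arm 1 are independent of the list. The variables $\xi_{t,k,1}(Z_t-\beta_k\xi_{t,k,1})$ are centered and sub-Gaussian, and $\mathbb E\xi_{t,k,1}^2\ge\phi^3$. Therefore
$$P(|\tilde\beta_k-\beta_k|>\delta^{1/5})\le C\exp(-c\,\delta^{9/10}L).$$
This remains $O(1/L)$ after a union bound over $sd^{2\delta}$ indices. Comparing with the listed enumeration $j$ from (i), the selected location satisfies $|\beta_{\hat J_i}-\hat\theta_i|\le3\delta^{1/5}$ for all $i\in A$. In particular, each $\hat J_i$ is an entry of $j$.

At most $s$ transpositions turn $j$ into an enumeration that extends $\hat J$. By the triangle inequality, each transposition at most triples an error bound that starts at $3\delta^{1/5}$. The final error is at most $3^{s+1}\delta^{1/5}\le\delta^{2/11}=\delta_{l+1}^2$. ∎

Steps 1–3 never last more than $CL^{5/4}$ rounds, so the exceptional events of Lemmas 5 and 6 cost $O(L^{3/4})$. Outside them, the auxiliary pulls of arm 1 number $o(L)$. Summing (10) over sound stages and using Lemma 2, the expected regret of Steps 1–3 is at most
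$$\mathcal C(\theta,T/L)\,L+o(L). \tag{12}$$

If the schedule does not reach $[s]$, its length is at most $\hat\tau_0<L^{1/4}$. It then has length $T/L$ and exhausts the horizon. Hence Step 4 begins before time $T$ with $\hat S\ne S$ only with probability $O(L^{-1/2})$.

### B.3 The Greedy Phase

**Lemma 7.** *Let $S\subseteq S'$ and $|S'|\le s_0$. The estimation error $v_n$ of Greedy$(S')$ after $n$ rounds satisfies*
$$P(\|v_n\|_2>y)\le Ce^{-cn\min(y^2,1)}. \tag{13}$$
*Moreover, statements (a) and (b) of Theorem 2 hold.*

*Proof.* Let $x_u$ be the pulled feature vector restricted to $S'$. Then
$$v_n=\Omega_n^{-1}\Big(\sum_{u\le n}x_u\epsilon_u-\beta_{S'}\Big),\qquad\Omega_n=I+\sum_{u\le n}x_ux_u^\top .$$
By Lemma 1(c) in dimension $|S'|$, the conditional mean of $x_ux_u^\top$ is at least $cI$, however the arm is chosen. Azuma's inequality, applied to each entry, gives $\Omega_n\succeq cnI/2$ except with probability $Ce^{-c'n}$. Each coordinate of $\sum_u x_u\epsilon_u$ is sub-Gaussian with variance proxy $n\sigma^2$. This proves (13).

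Now take $S'=S$. With error $v$, the greedy arm has gap at most $2\|v\|_1$. Under the condition in (a), its expected regret is at most $C\min(\|v\|_2^{1+\alpha},1)$. Statement (a) follows from (13).

For (b), let the true profile be $\vartheta$, near $\theta$. For small $v$, the expected regret of the greedy arm is
$$V(\vartheta)-V(\vartheta+v)+\langle\nabla V(\vartheta+v),v\rangle=\tfrac12v^\top\nabla^2V(\theta)v+o(\|v\|_2^2),$$
as $v\to0$ and $\vartheta\to\theta$. For all $v$ it is at most $C\min(\|v\|_2^2,1)$.

Let $n\to\infty$ and $\vartheta\to\theta$. By (13) and the uniqueness of $x_*$, the fraction of rounds with $x_u\ne x_*$ tends to zero in probability. So $\Omega_n/n\to\Sigma_*$, and the martingale central limit theorem gives $\sqrt n\,v_n\Rightarrow N(0,\sigma^2\Sigma_*^{-1})$. By (13), $n\min(\|v_n\|_2^2,1)$ is uniformly integrable. Thus $n$ times the expected regret of round $n+1$ tends to $\gamma(\theta)$, and summing over rounds gives (b). ∎

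### B.4 Proof of Theorem 2

Condition on the history before Step 4. For $k\notin\hat S$, the greedy arm does not depend on column $k$. So the summands of $c_k$ have conditional mean $\beta_k\,\mathbb E[X_{a_t,t,k}^2\mid\text{past}]$, where the second factor is at least $\phi^3$. The same holds for every $k$ while arm 1 is pulled.

The summands are sub-Gaussian. Hence all these statistics $c_k$ are within $L^{-1/16}$ of their average conditional means, except with probability
$$Cd\exp(-cNL^{-1/8})\le Cd\,(dT)^{-cL^{1/8}}\le1/T .$$
If $\hat S\supseteq S$, then (13) gives the same accuracy for $\hat\beta$.

Therefore, except with probability $C/T$, the test passes if and only if $\hat S=S$. Indeed, a missing coordinate violates its first condition, and a superfluous one violates the second. With the same probability, a restart uses the true support.

The conditional expected regret of Step 4 is thus at most $G_\theta(T)+C+CN\,1\{\hat S\ne S\}$. By Section B.2, the last term contributes $O(L^{-1/4}\log dT)$ in expectation. Adding (12) proves the theorem. ∎

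## Appendix C: Proofs of the Propositions

### C.1 Proof of Proposition 1

The set $\Pi_A$ is convex and weak-$*$ compact, and $r$ and $H_B$ are continuous and linear on it. There are finitely many chains, so an optimal schedule exists. After removing final stages of zero duration, we may assume $t_M>0$.

Fix the chain. The cost and the constraints are linear in the products $t_l\pi_l$, which range over a convex set. Slightly stretching the stages before $M$, at the expense of $t_M$, makes every inequality in (2) strict. By Slater's condition there are multipliers $\lambda_{k,B}\ge0$ for which the optimal schedule minimizes the Lagrangian.

If $t_l>0$, the rule $\pi_l$ therefore minimizes
$$r(\pi)-\sum_{k>l}\sum_B\lambda_{k,B}\{H_B(\pi)-H_{A_k}(\pi)\}$$
over $\Pi_{A_l}$. Minimizing separately for each $(W,\xi_{A_l})$ gives (3). ∎

### C.2 Proof of Proposition 2

For independent $U$, $U'$ and $U''$, data processing gives $I(U;U+U'+U'')\le I(U;U+U'')$. Let $U$ and $U'$ be the sums of $\theta_i\xi_{i,a}$ over $A\setminus B$ and $B\setminus A$. Let $U''$ be the noise plus the sum over $(A\cup B)^c$. We obtain
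$$H_{A\cap B}+H_{A\cup B}\le H_A+H_B .$$
So $\Psi_t(A)=|A|+tH_A$ is submodular and has a largest minimizer $A(t)$.

Suppose $\Psi_{t'}(A)\le\Psi_{t'}(A\cap A(t))$ for some $t'\le t$. Since $H$ decreases as the set grows, the same inequality holds at $t$. Submodularity then gives $\Psi_t(A\cup A(t))\le\Psi_t(A(t))$, so $A\subseteq A(t)$.

We use this observation twice. First, take a feasible schedule and a time $t$ at which stage $l$ has begun. Induction on $l$, using (2) with $B=A_l\cap A(t)$, shows $A_l\subseteq A(t)$. The least regret in $\Pi_A$ is $v([s])-v(A)$, which decreases as $A$ grows. So the integral is a lower bound for $\mathcal C(\theta,\tau)$.

Second, taking $A=A(t')$ shows that $A(\cdot)$ is nondecreasing. It is right-continuous, because a limit of minimizers is a minimizer. At each jump the new set minimizes $\Psi_t$, which gives (2). Following $A(t)$ with greedy rules is therefore feasible, and its cost is the integral. ∎
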